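\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\allowdisplaybreaks

\begin{document}
\title{One Random Phase Can Buy the Compute-and-Forward Secure Sum Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $K$-user real Gaussian multiple access channel with an eavesdropper whose gains are known and nonzero. Babaheidarian and Salimi gave a sum rate that is achievable with weak secrecy at every finite SNR, expressed through $K$ independent integer equations sorted by effective noise. Their proof rests on good nested lattices, the compute-and-forward coding theorem, the crypto lemma, the packing lemma, and an entropy bound for lattice quantizers. We prove the same sum rate with none of these. Each codebook consists of the grid points of a ball whose phase, under one random homomorphism to the circle, falls in a given arc. Reliability is then one union bound, and the rate formula is one entropy estimate. We also show that the sum can be split arbitrarily between two users, whereas for three users a split allowed by the original constraints can be unachievable.
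\end{abstract}

\section{Introduction}
In the Gaussian wiretap multiple access channel (MAC), several users talk to one receiver while an outsider listens. Random Gaussian codebooks give a secure sum rate that stays bounded as the power grows~\cite{TY}. Aligning the signals at the eavesdropper removes this ceiling, as was shown in the limit of infinite SNR in~\cite{BMK,XU}. Babaheidarian and Salimi~\cite{BS} carried alignment to finite SNR by means of compute-and-forward~\cite{NG,OEN}. Their receiver solves $K$ integer equations, sorted from the least to the most noisy. When the eavesdropper's gains are known and nonzero, weak secrecy costs the rate of the first equation plus a term that does not grow with the power.

That proof has many prerequisites. It takes a chain of $2K$ nested lattices with the goodness properties of~\cite{EZ}, and imports reliability from~\cite{OEN}. It splits the eavesdropper's signal into a residue, handled by the crypto lemma, and a quantized part, handled by a separate lemma on covering radii. A packing argument, deferred to an extended version, completes it.

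We give a self-contained proof that invokes no coding theorem and no existence theorem for lattices. It needs only a comparison of volumes, the inequalities of Markov, Chebyshev and Jensen, and the basic rules for entropy. The idea is to draw the transmitted points first, uniformly from balls, and then to publish a rounded value of a random additive phase of each point. These $K$ values let the receiver decode. The eavesdropper already knows the phase of the sum, so the coarsest of the $K$ values tells it almost nothing beyond the others. This accounts for the shape of the formula.

Section~II fixes the model. Section~III states the results and discusses earlier work. Section~IV contains the whole proof of the theorem, and Section~V concludes. The Appendix, which that proof does not use, treats the individual rates.

\section{Problem Statement}
There are $K\ge2$ users. Over $N$ channel uses, the receiver and the eavesdropper observe
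\begin{equation}
\by=\sum_{\ell=1}^K h_\ell\bx_\ell+\bz,\qquad
\by_E=\sum_{\ell=1}^K g_\ell\bx_\ell+\bz_E .
\end{equation}
The noises are independent standard Gaussian vectors. The real gain vectors $\mathbf h$ and $\mathbf g$ are known to everyone, and $g_\ell\ne0$ for all $\ell$, as the scheme of~\cite{BS} also requires. The messages $W=(W_1,\dots,W_K)$ are independent, and $W_\ell$ is uniform on $2^{NR_\ell}$ values. Using private randomness, user $\ell$ maps $W_\ell$ to an input with $\|\bx_\ell\|^2\le NP$. The receiver forms an estimate $\hat W$ from $\by$. Logarithms are to base~2, and $\log^+=\max(\log,0)$.

\begin{defi}[Achievable secure sum rate]
A number $R$ is an achievable secure sum rate if, for every $\epsilon>0$ and all large $N$, some code has $\sum_\ell R_\ell\ge R-\epsilon$ and
\begin{equation}\label{def}
\Pr(\hat W\ne W)<\epsilon,\qquad I(W;\by_E)\le\epsilon N .
\end{equation}
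\end{defi}

The second condition is the weak secrecy requirement of~\cite{BS}. The slack in the rate is the usual convention. The remark that ends the Appendix removes it.

\section{Main Results}
Let $\mathbf A=(a_{k\ell})$ be a nonsingular $K\times K$ integer matrix. Its $k$th row $\mathbf a_k^T$ is the $k$th equation, and has effective noise level $\sigma_k=\|\mathbf F\mathbf a_k\|>0$, where
\[
\mathbf F=\big(P^{-1}\mathbf I+\mathbf h\mathbf h^T\big)^{-1/2}
\operatorname{diag}(|g_1|,\dots,|g_K|).
\]
This is the matrix of~\cite{BS} for the powers $\mathrm{SNR}_\ell=g_\ell^2P$ used there. The equations are numbered so that\footnote{This is the convention of~\cite{OEN}, inherited by~\cite{BS}, where it is the order of the fine lattices. It cannot be dropped. For $\mathbf h=\mathbf g=\mathbf a_2=(1,1)^T$ and $\mathbf a_1=(1,0)^T$, formula~(\ref{rsum}) would give at least $\frac12\log(P/2)$, although the two observers have identical channels.}
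\begin{equation}\label{sorted}
\sigma_1\le\sigma_2\le\dots\le\sigma_K .
\end{equation}
A permutation $\pi$ assigns equation $\pi(\ell)$ to user $\ell$. It is a \emph{successive cancellation order} if Gaussian elimination needs no row exchange when the columns of $\mathbf A$ are listed as $\pi^{-1}(1),\dots,\pi^{-1}(K)$. Equivalently, all leading principal minors of the reordered matrix are nonzero. Put
\begin{equation}
R_{comb,\pi(\ell)}=\frac12\log^+\frac{g_\ell^2P}{\sigma_{\pi(\ell)}^2}.
\end{equation}

\begin{theorem}[Theorem 1 of~\cite{BS}]
Suppose that all $g_\ell$ are nonzero and that (\ref{sorted}) holds. For every successive cancellation order $\pi$, the secure sum rate
\begin{equation}\label{rsum}
\Rs=\sum_{k=2}^K R_{comb,k}-\frac12\log\frac{\|\mathbf g\|^2}{g_{\pi^{-1}(1)}^2}
\end{equation}
is achievable. In particular, $\sum_\ell R_\ell$ is an achievable secure sum rate whenever
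\begin{equation}\label{box}
0\le R_\ell\le R_{comb,\pi(\ell)}\ \ \forall\ell,\qquad
\sum_\ell R_\ell\le\max_\pi\Rs .
\end{equation}
\end{theorem}

The conclusion concerns the sum. One might also read~\cite{BS} as promising every tuple in~(\ref{box}), but that reading is false. Call a \emph{tuple} achievable if, for every $\epsilon>0$ and all large $N$, some code satisfies~(\ref{def}) and gives each user $\ell$ a rate of at least $R_\ell-\epsilon$.

\begin{proposition}
In the setting of Theorem~1, let $\Rs\ge0$.
\begin{enumerate}
\item[(i)] Some tuple with $0\le R_\ell\le R_{comb,\pi(\ell)}$ and $\sum_\ell R_\ell=\Rs$ is achievable.
\item[(ii)] For $K=2$, every nonnegative pair with sum at most $\Rs$ is achievable.
\item[(iii)] For $K=3$, there is a channel on which some tuple satisfying~(\ref{box}) is not achievable by any scheme.
\end{enumerate}
\end{proposition}

We prove Theorem~1 in Section~IV and Proposition~1 in the Appendix.

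\subsection*{Comparison to the prior works}
The closest proofs are those of~\cite{BS} and its sequel~\cite{BSP}. The sequel adds cooperative jamming to improve the rate at high SNR. It keeps the same machinery, including the quantizer lemma. Ren et al.~\cite{RGWG} treat a related relay problem and bound the leakage by the capacity of the eavesdropper's channel. That shortcut would lose the growth with SNR here. Good nested lattices have a simpler existence proof in~\cite{OE}, and Pastore et al.~\cite{PLFNG} derive compute-and-forward rates from nested linear codes, joint typicality and discretization. Neither of these two works addresses secrecy.

In the proof below, one random phase replaces both the lattice theory and the compute-and-forward theorem. There are no coarse lattices, dithers or finite fields, and the eavesdropper's signal is never split. Vanishing rates $R_{comb,k}$ need no separate treatment. We also need no relation between $\pi$ and the sizes of the $|g_\ell|$, whereas the chain of coarse lattices in~\cite{BS} orders the powers along~$\pi$.

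Several ideas are borrowed. The scaling by $1/g_\ell$, the passage to the noiseless sum and the outer binning layer follow~\cite{BS}; see also He and Yener~\cite{HY}. The elimination of earlier equations is the algebraic successive cancellation of~\cite{OEN}. Averaging over codes cut from a ball is in the spirit of Loeliger~\cite{Lo}. Applying one linear hash at all users goes back to K\"orner and Marton~\cite{KM}. Obtaining a codebook by conditioning on a hash value is the method of~\cite{YAG}, and sets defined by a constraint on a phase are known in additive combinatorics as Bohr sets. The binning estimate is a form of privacy amplification~\cite{BBCM}.

\section{Proof of Theorem 1}
Relabel the users so that $\pi$ is the identity. Negating $\bx_\ell$, $h_\ell$, $g_\ell$ and column $\ell$ of $\mathbf A$ changes neither the outputs nor the $\sigma_k$, so we may assume $g_\ell>0$. Write $\rho_\ell=g_\ell\sqrt P$ and $\rho=\|\mathbf g\|\sqrt P$. We have
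\begin{equation}\label{mmse}
\sigma_k^2=\min_\beta\Big\{\beta^2+P\sum_\ell(\beta h_\ell-a_{k\ell}g_\ell)^2\Big\},
\end{equation}
since both sides equal $P\|\mathbf w\|^2-P^2(\mathbf h^T\mathbf w)^2/(1+P\|\mathbf h\|^2)$ with $w_\ell=a_{k\ell}g_\ell$. Let $\beta_k$ be the minimizer.

Fix $0<\eta<\min_\ell\rho_\ell$ and consider the grid $\eta\mathbb Z^n$. The symbols $O$ and $o$ refer to $n\to\infty$, with $\eta$, $\mathbf A$ and the channel fixed. Let $V\eta^n$ be the volume of a ball of radius $\sqrt n$, so that $1\le V\eta^n\le(2\pi e)^{n/2}$. Center a cube of side $\eta$ at each grid point and compare volumes. This shows that the number $\nu$ of grid points in any closed ball of radius $r\sqrt n$ satisfies
\begin{equation}\label{count}
V\max(r-\eta,0)^n\le\nu\le V(r+\eta)^n .
\end{equation}

Let $\cB_\ell$ be the set of grid points of norm at most $\rho_\ell\sqrt n$. Note that $\log|\cB_\ell|=O(n)$. Draw $\bu=(\bu_1,\dots,\bu_K)$ uniformly from $\prod_\ell\cB_\ell$, and let user $\ell$ send $\bu_\ell/g_\ell$ in a block of length $n$. This meets the power constraint. The eavesdropper sees a noisy version of $\bs=\sum_\ell\bu_\ell$, and the effective noise of equation $k$ is
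\[
\bz_k=\beta_k\by-\sum_\ell a_{k\ell}\bu_\ell
=\beta_k\bz+\sum_\ell\Big(\frac{\beta_kh_\ell}{g_\ell}-a_{k\ell}\Big)\bu_\ell .
\]
Each $\cB_\ell$ is invariant under signed permutations of the coordinates. Hence $\bu_\ell$ has mean zero and uncorrelated coordinates of variance at most $\rho_\ell^2$. The inner product of any two of $\bu_1,\dots,\bu_K,\bz$ therefore has mean zero and variance $O(n)$, as does $\|\bz\|^2-n$. Expanding the squares and using (\ref{mmse}) and Chebyshev's inequality, we find that with probability $1-o(1)$,
\begin{equation}\label{typ}
\|\bs\|\le(\rho+\eta)\sqrt n,\qquad
\|\bz_k\|\le(\sigma_k+\eta)\sqrt n\ \ \forall k .
\end{equation}

We now define the codebooks. Draw $\theta$ uniformly from $[0,1)^n$, independently of everything else. The \emph{phase} of a grid point $\bv$ is
\[
\phi(\bv)=\langle\theta,\bv/\eta\rangle \bmod 1 .
\]
The map $\phi$ is additive, and $\phi(\bv)$ is uniform on the circle $\mathbb R/\mathbb Z$ for each $\bv\ne0$. For user $\ell$, cut the circle into
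\[
M_\ell=\lceil V(\sigma_\ell+3\eta)^n\rceil
\]
equal half-open arcs. By~(\ref{sorted}), $M_1\le\dots\le M_K$. Let $d_\ell$ be the arc that contains $\phi(\bu_\ell)$, write $d=(d_1,\dots,d_K)$, and put
\[
\cC_\ell=\{\bv\in\cB_\ell:\phi(\bv)\in d_\ell\}.
\]
Given $(\theta,d)$, the points $\bu_\ell$ are independent and uniform on the sets $\cC_\ell$. Thus each value of $(\theta,d)$ specifies a code for the MAC. We analyze these codes on average and then select one.

\subsection*{Proof of reliability}
The receiver looks for a unique $\bu'\in\prod_\ell\cC_\ell$ such that
\[
\Big\|\beta_k\by-\sum_\ell a_{k\ell}\bu'_\ell\Big\|\le(\sigma_k+\eta)\sqrt n\quad\forall k .
\]
By~(\ref{typ}), the true $\bu$ passes this test with probability $1-o(1)$.

Suppose that some $\bu'\ne\bu$ passes. Put $\be_\ell=\bu'_\ell-\bu_\ell$ and $\bv_j=\sum_\ell a_{j\ell}\be_\ell$. Since $\mathbf A$ is nonsingular, there is a first index $k$ with $\bv_k\ne0$. The leading minor of order $k-1$ is nonzero, so the equations $\bv_1=\dots=\bv_{k-1}=0$ express $\be_1,\dots,\be_{k-1}$ as rational combinations of $\be_k,\dots,\be_K$. Substituting and clearing denominators gives
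\[
q_k\bv_k=\sum_{\ell\ge k}c_{k\ell}\be_\ell ,
\]
where the integers $q_k\ne0$ and $c_{k\ell}$ depend only on $\mathbf A$. For $\ell\ge k$, the phase of $\be_\ell$ is within $1/M_\ell\le1/M_k$ of zero. Hence $\phi(q_k\bv_k)$ is within $c_k/M_k$ of zero, where $c_k=\sum_{\ell\ge k}|c_{k\ell}|$. The test also places $\bv_k$ within distance $(\sigma_k+\eta)\sqrt n$ of $\bz_k$.

Now condition on $(\bu,\bz)$, which fixes $\bz_k$ and leaves $\theta$ uniform. By~(\ref{count}), there are at most $V(\sigma_k+2\eta)^n$ candidates for the nonzero grid point $\bv_k$. Each meets the phase condition with probability at most $2c_k/M_k$. The average error probability $p_n$ therefore satisfies
\begin{equation}\label{err}
p_n\le o(1)+\sum_k2c_k\Big(\frac{\sigma_k+2\eta}{\sigma_k+3\eta}\Big)^n=o(1).
\end{equation}

\subsection*{Proof of secrecy}
We first bound the equivocation of the codewords. For every fixed $\theta$,
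\begin{align}
&H(\bu|\bs,d)\stackrel{(a)}{=}\sum_\ell H(\bu_\ell)-H(\bs,d)\notag\\
&\stackrel{(b)}{\ge}\sum_{\ell\ge2}\big[H(\bu_\ell)-H(d_\ell)\big]-\big[H(\bs)-H(\bu_1)\big]-\log K\notag\\
&\stackrel{(c)}{\ge}n\sum_{\ell\ge2}\log^+\frac{\rho_\ell-\eta}{\sigma_\ell+3\eta}
-n\log\frac{\rho+2\eta}{\rho_1-\eta}-o(n)\notag\\
&\triangleq nR_\eta-o(n).\label{equiv}
\end{align}
Here (a) holds because $\bs$ and $d$ are functions of $\bu$. For (b), note that $\phi(\bu_1)=\phi(\bs)-\sum_{\ell\ge2}\phi(\bu_\ell)$. Thus $\bs,d_2,\dots,d_K$ confine $\phi(\bu_1)$ to an arc of length at most $(K-1)/M_1$, which leaves at most $K$ values for $d_1$. For (c), each bracket in the sum is nonnegative and is at least $\log|\cB_\ell|-\log M_\ell$. We bound $|\cB_\ell|$ from below by~(\ref{count}), also for $\ell=1$. Finally, conditioning on whether $\bs$ obeys~(\ref{typ}) gives
\[
H(\bs)\le1+\log\big(V(\rho+2\eta)^n\big)+o(1)\sum_\ell\log|\cB_\ell| .
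\]
The factors $V$ cancel, and the $o(n)$ term does not depend on $\theta$. Clearly $R_\eta\to\Rs$ as $\eta\to0$.

Next we fix the codebooks. Discard the values of $(\theta,d)$ whose code has error probability above $\sqrt{p_n}$. They have probability at most $\sqrt{p_n}$, and every code has equivocation $O(n)$, so they contribute $o(n)$ to $H(\bu|\bs,d,\theta)$. By~(\ref{equiv}), some remaining code has
\begin{equation}\label{inner}
\Pr(\hat\bu\ne\bu)=o(1),\qquad H(\bu|\bs)\ge nR_\eta-o(n).
\end{equation}
Here and below, $\bu$ is uniform on the selected $\prod_\ell\cC_\ell$.

It remains to turn equivocation into messages. Set
\[
H_\ell=H(\bu_\ell|\bs,\bu_1,\dots,\bu_{\ell-1}),\qquad m_\ell=\lfloor BH_\ell\rfloor,
\]
where $B$ is a large integer that does not grow with $n$. By the chain rule, $\sum_\ell H_\ell=H(\bu|\bs)$. Send $B$ independent blocks, denoted by bars, so that $N=nB$. Partition $\cC_\ell^B$ uniformly at random into $2^{m_\ell}$ bins whose sizes differ by at most one. No bin is empty, since $H_\ell\le\log|\cC_\ell|$, and two distinct words share a bin with probability at most $2^{-m_\ell}$. Let $W_\ell$ be the bin of $\bar\bu_\ell$, and put
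\[
Z_\ell=(\bar\bs,\bar\bu_1,\dots,\bar\bu_{\ell-1}),\qquad
J_\ell=-\log p(\bar\bu_\ell|Z_\ell).
\]
With expectations that include the choice of the partition,
\begin{align}
\E\,I(W_\ell;Z_\ell)&\le m_\ell+\E\log p(W_\ell|Z_\ell)\notag\\
&\stackrel{(d)}{\le}\E\log\big(1+2^{m_\ell-J_\ell}\big)\notag\\
&\stackrel{(e)}{\le}1+\E|J_\ell-BH_\ell|\stackrel{(f)}{=}O(n\sqrt B).\label{hash}
\end{align}
Step (d) is Jensen's inequality: for fixed $(\bar\bu_\ell,Z_\ell)$, the mean of $p(W_\ell|Z_\ell)$ over partitions is at most $2^{-J_\ell}+2^{-m_\ell}$. Step (e) uses $m_\ell\le BH_\ell$. For (f), $J_\ell$ is a sum of $B$ independent nonnegative terms of mean $H_\ell$. Each term exceeds $\log|\cC_\ell|+t$ with probability at most $2^{-t}$, so its variance is $O(n^2)$. The constant in~(\ref{hash}) does not depend on $B$. Fix partitions that do at least as well as the average. The chain rule then gives
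\begin{equation}\label{leak}
I(W;\bar\bs)\le\sum_\ell I(W_\ell;Z_\ell)=O(N/\sqrt B).
\end{equation}
By~(\ref{inner}), the receiver recovers all $B$ blocks, and hence $W$, with probability $1-o(1)$.

The actual encoder receives an exactly uniform message and sends a uniform word from that bin. This preserves all conditional laws given $W$. It raises the probability of each value $w$ by a factor of at most $2^K$, since every bin has at least half the average size. So the error probability grows by at most that factor. The same is true of
\[
I(W;\bar\bs)=\min_Q\sum_wp(w)\,D(P_{\bar\bs|w}\,\|\,Q),
\]
and $I(W;\by_E)\le I(W;\bar\bs)$ by data processing.

The sum rate is $\sum_\ell m_\ell/N\ge R_\eta-o(1)$. Given $\epsilon$, choose $\eta$ with $R_\eta>\Rs-\epsilon$, then choose $B$ so that the leakage is below $\epsilon N$, and let $n\to\infty$. Other lengths are reached by appending fewer than $B$ zeros. This proves Theorem~1.\hfill$\blacksquare$

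\section{Conclusion}
The weakly secure sum rate of~\cite{BS} follows from counting grid points in balls and from the additivity of one random phase. Its terms can be read from step (b) of~(\ref{equiv}). Each user after the first contributes the entropy left once its arc is published, and the penalty is the excess of the entropy of the sum over that of the first user's signal.

\section*{Appendix}
\textit{Proof of Proposition 1(i):} Any other point of $\cB_\ell$ shares the arc of $\bu_\ell$ with probability at most $2/M_\ell$. By~(\ref{count}),
\[
\E|\cC_\ell|\le1+2|\cB_\ell|/M_\ell\le3\cdot2^{nR_{comb,\ell}} .
\]
When selecting the code in~(\ref{inner}), we may therefore also discard the event, of probability $O(1/n)$, that some $|\cC_\ell|$ exceeds $n2^{nR_{comb,\ell}}$. Then $m_\ell/N\le R_{comb,\ell}+o(1)$. Take a limit point of the rate tuples as $\epsilon\to0$ and $n\to\infty$. It obeys the individual bounds, and its sum is at least $\Rs$.

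To reach this tuple at all large lengths, take one code close to it, of length $N_0$, with error probability and leakage rate at most $\delta$. Regard this code as one use of a discrete memoryless MAC from $W$ to $\hat W$. Fano's inequality gives $I(W_\ell;\hat W)\ge(1-\delta)m_\ell-1$. Over $T$ such uses, give the users independent outer codebooks with i.i.d.\ uniform letters, at rates just below these values (or with one word, if the value is not positive). Each user is decoded with the others treated as noise. By Shannon's random coding theorem, the mean error probability vanishes as $T\to\infty$. The mean leakage is at most the mutual information between the $T$ i.i.d.\ input letters and the eavesdropper's output, which is at most $T\delta N_0$. By Markov's inequality, some outer codebooks have vanishing error and leakage at most $2T\delta N_0$. Pad with zeros, take $\delta$ small and $N_0$ large, and lower the tuple if its sum exceeds $\Rs$.\hfill$\blacksquare$

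\textit{Proof of Proposition 1(ii):} The binning step may list the users in any order. For $K=2$ we have $H(\bu_1|\bs)=H(\bu_2|\bs)=H(\bu|\bs)$, so the user listed first receives the whole rate. Time sharing between the two orders gives every split.\hfill$\blacksquare$

\textit{Proof of Proposition 1(iii):} Take $P=100$, $\mathbf g=(1,1,1)^T$ and $\mathbf h=(121,11,1)^T$. The rows $(1,0,0)$, $(11,1,0)$ and $(121,11,1)$ all have noise level at most~1, as the choices $\beta=1/121$, $1/11$ and $1$ in~(\ref{mmse}) show. Let $\mathbf A$ consist of these rows, sorted, or of the three best independent equations. In either case, every order gives $R_{comb,k}\ge\log10$ for all $k$ and $\Rs\ge2\log10-\frac12\log3$. Hence $(0,0,\log10)$ satisfies~(\ref{box}).

We bound $R_3$ for an arbitrary code by a degradation argument, of the kind used for wiretap channels with a helper~\cite{TLSP}. Let $\bz'\sim\mathcal N(0,10\,\mathbf I)$ be independent of everything else, and put
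\[
\by'=\bx_3+\bz,\qquad \bv=\bx_1+\bx_2+\bz' .
\]
These two vectors are independent, with average variance per coordinate at most $101$ and $210$. As observations of $W_3$, $\by$ is a degraded version of $\by'$, and $\by'+\bv$ is a degraded version of $\by_E$. Write $\mathsf h$ for differential entropy. By~(\ref{def}) and Fano's inequality,
\begin{align*}
(1-\epsilon)&NR_3-1-\epsilon N\le I(W_3;\by')-I(W_3;\by'+\bv)\\
&\stackrel{(a)}{\le}I(\bx_3;\by')-I(\bx_3;\by'+\bv)\\
&=\mathsf h(\by'|\by'+\bv)-\mathsf h(\bz)+I(\bz;\bz+\bv)\\
&\stackrel{(b)}{\le}\frac N2\log\frac{101\cdot210}{311}+\frac N2\log\frac{11}{10}
<\frac N2\log76 .
\end{align*}
Step (a) uses the Markov chain $W_3\to\bx_3\to\by'\to\by'+\bv$. Step (b) applies the Gaussian maximum entropy bound to $\by'-\frac{101}{311}(\by'+\bv)$ and uses $I(\bz;\bz+\bv)\le I(\bz;\bz+\bz')$. Thus every achievable tuple has $R_3\le\frac12\log76<\log10$.\hfill$\blacksquare$

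\textit{Remark (no slack in the sum rate):} Suppose $\Rs>0$, and list the user with the largest codebook last in the binning step. Then $H_K=0$, because $\bs$ and the other codewords determine $\bu_K$. On the other hand, $B\log|\cC_K|\ge BH(\bu|\bs)/K\ge N(\Rs-\epsilon)/K$. For small $\epsilon$ we may therefore take $m_K=\lceil\epsilon N\rceil$ instead of~$0$. This raises the sum rate to at least $\Rs$ and adds at most $2^Km_K$ to the bound on the leakage.

\end{document}
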